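# The Gain of Independent Clique Controllers over Utility-Optimal Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract**—Clique-based models of wireless medium access treat every clique of the contention graph as a managed resource, although no device manages it. We ask what would be gained over random access if each clique had a controller that sends a random signal to its links, independently of the other controllers. Let $\Delta$ be the maximum degree of the contention graph. If the controllers must prevent all collisions, they improve the rates by a factor of at most $(1+1/\Delta)^\Delta<e$, on every network, and this constant is attained. The same proof shows that the classical asymmetric Lovász local lemma is within this factor of Shearer's optimal condition on every undirected graph. If collisions are tolerated, even with vanishing probability per attempt, the gain is unbounded. For symmetric interference, its largest value is $(1+o(1))\log\Delta/\log\log\Delta$ over triangle-free contention graphs, and it has the same order under any fixed bound on the clique size.

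**Index Terms**—Random access, contention graph, network utility maximization, contention price, Lovász local lemma.

## I. INTRODUCTION

### A. Motivation

Lee, Chiang, and Calderbank [1] compare two models for utility-optimal medium access. In the probabilistic model, nodes transmit independently with optimized persistence probabilities. In the deterministic approximation [2], [3], the links of each maximal clique of the contention graph share time without collisions. The second model predicts much higher rates. Among the objections raised in [1, Sec. IV-A] is that no physical device is in charge of a clique.

Suppose that such devices were installed. In a single cell the outcome is familiar: the controller names one link per slot, and the throughput of a large cell rises from $1/e$ to $1$. In a multi-hop network the cliques overlap, and a link hears from several controllers that act without knowledge of each other. The deterministic approximation can now exceed random access by a factor of order $\Delta$. How much of this factor can the controllers deliver?

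### B. Review: Random Access and the Local Lemma

The log-convexity of the random-access region and the closed form of its optimal persistence probabilities are known from [1], [4], [5]. Schemes in which each link sends a random number or identifier to its whole neighborhood are studied in [6], [7]. They correlate links that do not conflict, which independent clique controllers cannot do.

For symmetric interference, the random-access rate constraints have the same form as the hypothesis of the asymmetric Lovász local lemma [8], [9]. Shearer [10] found the optimal hypothesis, and Scott and Sokal [11] related it to repulsive lattice gases. Shearer's condition is #P-hard to test [12], and hierarchies of conditions between the two are developed in [13], [14]. Collision-free clique control corresponds to the exclusive variable-generated event systems of [15].

The closest earlier comparison is Groeneveld's [16]: for a homogeneous repulsive gas, his upper and lower bounds on the convergence radius differ by a factor $e$. In our terms, this corresponds to equal rates on a regular graph. We know of no earlier proof of the factor $e$ for arbitrary graphs and unequal rates, and of no earlier analysis of clique control with collisions.

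### C. Summary of Results

The *gain* of a scheme is the smallest factor by which all its rates must be divided for random access to achieve them simultaneously.

- Without collisions, the gain of independent clique controllers is at most $(1+1/\Delta)^\Delta$, and a single cell attains this value (Theorem 1). Asymmetric interference and nodes with several links are allowed.
- The same sharp constant compares the classical local lemma with Shearer's condition (Corollary 1).
- With collisions, the gain reaches $(1-o(1))\log\Delta/\log\log\Delta$ on trees of depth two (Theorem 2).
- In symmetric networks whose cliques have at most $r+1$ links, with $r$ fixed, the gain is at most $(r+o(1))\log\Delta/\log\log\Delta$ (Theorem 3).

We do not determine the largest gain when collisions and unbounded cliques are allowed together.

## II. SYSTEM MODEL AND NOTATION

Let $L$ be a finite set of links. Rates are measured in successes per slot, and logarithms are natural. As in [1], link $l$ has a set $N^I_{to}(l)$ of interfering nodes. We allow these sets to be arbitrary, and do not require them to come from a distance threshold.

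The *random-access region* $\mathcal R$ consists of the vectors $\mathbf x\succeq\mathbf 0$ satisfying
$$x_l\le p_l\prod_{n\in N^I_{to}(l)}(1-P^n),\qquad \forall l,$$
for some $\mathbf p\succeq\mathbf 0$. Here $P^n\le1$ is the sum of $p_l$ over the outgoing links of node $n$.

Two links are adjacent in the *contention graph* $G$ if they have the same transmitter, or if the transmitter of either interferes with the other. Let $N(l)$ be the set of neighbors of $l$, and let $N[l]=N(l)\cup\{l\}$. All degrees are at most $\Delta$, where $\Delta\ge1$. Define
$$\gamma_\Delta=\Big(1+\frac1\Delta\Big)^{\Delta},\qquad \rho_l(\mathbf p)=p_l\prod_{m\in N(l)}(1-p_m).$$
Let $\mathcal R_G$ be the set of $\mathbf x$ with $\mathbf 0\preceq\mathbf x\preceq\boldsymbol\rho(\mathbf p)$ for some $\mathbf p\in[0,1]^L$. Then
$$\mathcal R_G\subseteq\mathcal R. \tag{1}$$
To see this, toss an independent coin of bias $p_l$ for each link. A node transmits on $l$ when $l$ is its only outgoing link showing heads. The nodes act independently, and $l$ succeeds whenever it shows the only head in $N[l]$.

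A network is *symmetric* if each node has at most one outgoing link and interference between links is mutual. In that case $\mathcal R=\mathcal R_G$, and a transmission succeeds exactly when no neighbor transmits. Every graph is the contention graph of a symmetric network.

A *clique-controlled scheme* has a family of cliques of $G$ and mutually independent signals $\xi_C$, one for each clique $C$ in the family. Link $l$ decides whether to transmit as a function of $\{\xi_C:l\in C\}$. The signals and decision rules are otherwise arbitrary, and one-link cliques supply private coins. The controllers have no common frame counter or channel feedback, since these would couple them.

Let $A$ be the random set of transmitting links, let $A_l$ be the event $\{l\in A\}$, and let $x_l$ be the probability that $l$ transmits successfully. The gain of the scheme is
$$\Gamma(\mathbf x)=\inf\{g>0:\ \mathbf x/g\in\mathcal R\}.$$

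A random schedule $A$ is *collision-free* if it almost surely contains no two adjacent links. It is *locally independent* if $A_l$ is independent of $A\setminus N[l]$ for every $l$. Every clique-controlled scheme is locally independent, because $l$ shares no signal with a link outside $N[l]$.

## III. COLLISION-FREE CONTROL

We compare schedules through the contention prices of [1]. A *price vector* is a strictly positive $\boldsymbol\lambda$ with $\sum_l\lambda_l=1$. Put
$$k_l=\sum_{m\in N[l]}\lambda_m,\qquad I_l=k_l-\lambda_l,\qquad p_l(\boldsymbol\lambda)=\frac{\lambda_l}{k_l}.$$
Collecting terms gives
$$\sum_l\lambda_l\log\rho_l(\mathbf p)=\sum_l\big\{\lambda_l\log p_l+I_l\log(1-p_l)\big\}, \tag{2}$$
where a term with coefficient $I_l=0$ is zero. As in [1], this expression is maximized at $\mathbf p(\boldsymbol\lambda)$. Denote the maximum by $V(\boldsymbol\lambda)$. The first lemma is the standard dual description of the region.

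**Lemma 1:** A strictly positive $\mathbf x$ belongs to $\mathcal R_G$ if and only if $\sum_l\lambda_l\log x_l\le V(\boldsymbol\lambda)$ for every price vector.

*Proof:* Necessity follows from the definition of $V$. For sufficiency, consider $\mathcal C=\{\mathbf u:(e^{u_l})_l\in\mathcal R_G\}$. It is closed because $\mathcal R_G$ is compact, and convex because each $\log\rho_l$ is concave. If $\log\mathbf x\notin\mathcal C$, some $\boldsymbol\lambda$ satisfies
$$\boldsymbol\lambda^T\log\mathbf x>\sup_{\mathbf u\in\mathcal C}\boldsymbol\lambda^T\mathbf u.$$
Since $\mathcal C$ is closed downward, $\boldsymbol\lambda\succeq\mathbf 0$. Since $\mathcal C$ lies in the nonpositive orthant, the strict inequality survives a small increase of every $\lambda_l$. Normalizing gives a price vector that violates the condition. ∎

*Remark 1:* In a symmetric network, Lemma 1 gives
$$\log\Gamma(\mathbf x)=\sup_{\boldsymbol\lambda}\Big\{\sum_l\lambda_l\log x_l-V(\boldsymbol\lambda)\Big\}$$
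for positive $\mathbf x$. Thus $\log\Gamma$ is the largest advantage over optimal random access in weighted proportional-fair utility. Equal prices also show that, on a $d$-regular graph, the largest common rate of random access is
$$\frac{1}{\gamma_d\,(d+1)}. \tag{3}$$

Now let $A$ be collision-free and locally independent, so that $x_l=\Pr(A_l)$. For $\mathbf z\in[0,1)^L$, define
$$Z(\mathbf z)=\mathbb E\prod_{l\in A}(1-z_l)>0,\qquad \psi=-\log Z,\qquad \psi_l=\frac{\partial\psi}{\partial z_l}.$$
Let $\mathbf z^{l,s}$ be $\mathbf z$ with its coordinates in $N[l]$ multiplied by $s$. Using first the absence of collisions and then local independence,
$$-\frac{\partial Z}{\partial z_l}=\mathbb E\Big[1_{A_l}\prod_{m\in A\setminus N[l]}(1-z_m)\Big]=x_lZ(\mathbf z^{l,0}).$$
Hence $\psi_l(\mathbf z)=x_l\exp\{\psi(\mathbf z)-\psi(\mathbf z^{l,0})\}\ge0$. Writing the difference as an integral,
$$\psi_l(\mathbf z)=x_l\exp\Big\{\int_0^1\sum_{m\in N[l]}z_m\,\psi_m(\mathbf z^{l,s})\,ds\Big\}. \tag{4}$$
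The next monotonicity property is known for the independence polynomial [11]. We include a short proof.

**Lemma 2:** Every $\psi_l$ is nondecreasing in each coordinate.

*Proof:* We show by induction on $|S|$ that every $\psi_l$ is nondecreasing on the vectors supported in $S$. The case $S=\emptyset$ is trivial.

First let $l\in S$, and let $\mathbf z'$ be $\mathbf z$ with $z_l$ set to zero. Since $Z$ is affine in $z_l$, we have $Z(\mathbf z)=Z(\mathbf z')(1-z_l\psi_l(\mathbf z'))$. Therefore
$$\psi_l(\mathbf z)=\frac{\psi_l(\mathbf z')}{1-z_l\psi_l(\mathbf z')}.$$
The denominator is positive, and $\psi_l(\mathbf z')$ is nondecreasing by the induction hypothesis. So $\psi_l(\mathbf z)$ is nondecreasing.

Next let $l\notin S$. Only indices $m\in S$ contribute to (4), and their terms are nondecreasing by the first case. ∎

The main step says that, in price-weighted geometric mean, the schedule cannot *succeed* more often than optimal random access *attempts*. It is a weighted counterpart of the degree-sequence lower bound on the number of acyclic orientations of a graph (see [17]). Our proof uses a differential inequality.

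**Lemma 3:** If $A$ is collision-free and locally independent, and all $x_l>0$, then every price vector satisfies
$$\sum_l\lambda_l\log x_l\le\sum_l\lambda_l\log p_l(\boldsymbol\lambda). \tag{5}$$

*Proof:* For $0\le t<1$, let $\phi_l(t)=\int_0^t\psi_l(s\mathbf 1)\,ds$. If $\mathbf z=t\mathbf 1$, then $\mathbf z^{l,s}\succeq st\mathbf 1$. By (4) and Lemma 2,
$$\phi_l'(t)\ge x_l\exp\Big\{\sum_{m\in N[l]}\phi_m(t)\Big\}.$$
Put $\Phi=\sum_lk_l\phi_l$ and $\beta=\prod_l(k_lx_l/\lambda_l)^{\lambda_l}$. Since adjacency is symmetric,
$$\sum_l\lambda_l\sum_{m\in N[l]}\phi_m=\Phi.$$
The weighted arithmetic-geometric mean inequality now gives
$$\Phi'\ \ge\ \sum_l\lambda_l\,\frac{k_lx_l}{\lambda_l}\exp\Big\{\sum_{m\in N[l]}\phi_m\Big\}\ \ge\ \beta e^{\Phi}.$$
As $\Phi(0)=0$, integration yields $1-e^{-\Phi(t)}\ge\beta t$ for all $t<1$. Hence $\beta\le1$, which is (5). ∎

**Theorem 1:** In any network whose contention graph has degrees at most $\Delta$, the rate vector of a collision-free, locally independent schedule satisfies
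$$\mathbf x/\gamma_\Delta\in\mathcal R_G.$$
In particular, collision-free clique control has gain at most $\gamma_\Delta<e$. This value is attained for every $\Delta$.

*Proof:* Delete the links with $x_l=0$ and give them persistence probability zero. Fix a price vector on the remaining links, and let
$$I=\sum_lI_l=\sum_l\lambda_l|N(l)|\le\Delta.$$
Then $\sum_lk_l=I+1$. By (2) and the log-sum inequality,
$$\sum_l\lambda_l\log p_l(\boldsymbol\lambda)-V(\boldsymbol\lambda)=\sum_lI_l\log\frac{k_l}{I_l}\le I\log\frac{I+1}{I}\le\log\gamma_\Delta.$$
The last step holds because $I\log(1+1/I)$ is increasing. Together with Lemma 3, this gives
$$\sum_l\lambda_l\log(x_l/\gamma_\Delta)\le V(\boldsymbol\lambda).$$
Lemma 1 proves the inclusion, and (1) bounds the gain.

For equality, take a symmetric cell of $\Delta+1$ links whose controller selects one link uniformly. Each rate is $1/(\Delta+1)$, so the gain is $\gamma_\Delta$ by (3). ∎

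*Remark 2:* For any nondecreasing utilities, concave or not, the optimum over $\mathcal R$ is therefore at least $\sum_lU_l(x_l/\gamma_\Delta)$. With logarithmic utilities, collision-free clique controllers add less than one unit of utility per link.

We next apply Theorem 1 to the local lemma. Let $\mathcal L_G$ be the set of $\mathbf x\in(0,1)^L$ with $\mathbf x\preceq\boldsymbol\rho(\mathbf p)$ for some $\mathbf p\in(0,1)^L$. Shearer's region $\mathcal S_G$ is the set of $\mathbf x\in(0,1)^L$ for which
$$\sum_{J\subseteq S,\ J\text{ independent}}(-1)^{|J|}\prod_{l\in J}x_l>0,\qquad\forall S\subseteq L.$$
We use two facts from [10], [11]. First, $\mathcal L_G\subseteq\mathcal S_G$. Second, for each $\mathbf x\in\mathcal S_G$ there is a random independent set $A$ with $\Pr(J\subseteq A)=\prod_{l\in J}x_l$ for every independent set $J$.

**Corollary 1:** Every finite undirected graph with degrees at most $\Delta$ satisfies
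$$\mathcal L_G\subseteq\mathcal S_G\subseteq\gamma_\Delta\,\mathcal L_G.$$
No smaller constant works for all such graphs.

*Proof:* Let $\mathbf x\in\mathcal S_G$, and take $A$ as above. For every $J\subseteq L\setminus N[l]$, we have $\Pr(J\cup\{l\}\subseteq A)=x_l\Pr(J\subseteq A)$. So $A$ is locally independent, and Theorem 1 supplies $\mathbf p\in[0,1]^L$ with $\mathbf x/\gamma_\Delta\preceq\boldsymbol\rho(\mathbf p)$.

Positivity of $\mathbf x$ forces $0<p_l<1$ at every non-isolated vertex. At an isolated vertex we may take $p_l=x_l$. For the complete graph, $\mathcal S_G$ is given by $\sum_lx_l<1$, so (3) proves sharpness. ∎

## IV. CONTROL WITH COLLISIONS

In this section networks are symmetric, $\Lambda=\log\Delta$, and limits are taken as $\Delta\to\infty$.

### A. Rare Collisions Permit an Unbounded Gain

In the following scheme, the middle links of a tree avoid their many children perfectly but ignore their parent.

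**Theorem 2:** There are clique-controlled schemes with gain at least $(1-o(1))\Lambda/\log\Lambda$ on symmetric networks whose contention graphs are trees of depth two and maximum degree $\Delta$. In these schemes, an attempt by any link succeeds with probability $1-o(1)$.

*Proof:* Let $a=1/\Lambda$, and let $K$ be the least integer for which
$$q:=(1-a)^K\le\frac1{\Delta\log\Lambda}.$$
Then $aK=(1+o(1))\Lambda$ and $q\ge(1-a)/(\Delta\log\Lambda)$. The root has $\Delta$ children, called middle links, and each middle link has $K$ leaves. For large $\Delta$ we have $K+1\le\Delta$.

The controller of each edge between a leaf and a middle link raises a flag with probability $a$. A leaf transmits when its flag is raised. A middle link transmits when none of its $K$ flags is raised. The root transmits independently with probability $a$. The rates are
$$x_{\rm leaf}=a,\qquad x_{\rm mid}=q(1-a),\qquad x_{\rm root}=a(1-q)^\Delta.$$
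The success probabilities per attempt are $1$, $1-a$, and at least $1-1/\log\Lambda$, respectively.

Fix $\epsilon\in(0,1)$ and put $g=(1-\epsilon)\Lambda/\log\Lambda$. Suppose that $\boldsymbol\rho(\mathbf p)\succeq\mathbf x/g$. Every leaf has persistence probability at least $a/g$. For large $\Delta$, every middle link $m$ must then have
$$p_m\ge\frac{q(1-a)}g\,e^{aK/g}\ge\frac{q(1-a)}g\,\Lambda^{1+\epsilon}\ge\frac{\Lambda^\epsilon}{2\Delta}.$$
So the root obtains a rate of at most $\exp(-\Lambda^\epsilon/2)$. It needs $x_{\rm root}/g\ge\Lambda^{-2}$, a contradiction for large $\Delta$. ∎

### B. A Matching Upper Bound

A scheme has *overlap at most $r$*, for an integer $r\ge1$, if $|C\cap N(l)|\le r$ for every controlled clique $C$ and every link $l$. This holds if no controller serves more than $r$ links. It also holds for every scheme if no clique of $G$ has more than $r+1$ links, because $(C\cap N(l))\cup\{l\}$ is a clique.

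We use Finner's inequality [18]: if $F_i$ are bounded nonnegative functions of independent variables, and each variable is an argument of at most $r$ of them, then
$$\mathbb E\prod_iF_i^{1/r}\le\prod_i(\mathbb EF_i)^{1/r}.$$
It yields standard tail bounds of the kind given in [19].

**Lemma 4:** Suppose the overlap is at most $r$, and fix a link $l$. For $m\in N(l)$, let $f_m\in[0,1]$ be a function of the signals heard by $m$. Put $S=\sum_mf_m$ and $\nu=\mathbb ES$. Then:

(a) $\Pr(S=0)\le e^{-\nu/r}$.

(b) Every event $E$ with $\mathbb E[S\mid E]\le\nu/2$ has $\Pr(E)\le e^{-\nu/(8r)}$.

(c) $\Pr(S\ge t)\le(e\nu/t)^{t/r}$ for $t>\nu$.

The same statements hold conditionally on any subset of the signals.

*Proof:* Finner's inequality and the bound $e^{\theta f}\le1+(e^\theta-1)f$ give
$$\mathbb Ee^{\theta S/r}\le\exp\{(e^\theta-1)\nu/r\}$$
for every real $\theta$. For (a), let $\theta\to-\infty$.

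For (b), take $\theta=-1$. By Jensen's inequality the left side is at least $\Pr(E)e^{-\nu/(2r)}$, and $1/2-1/e>1/8$.

For (c), take $\theta=\log(t/\nu)$ and apply Markov's inequality. The case $\nu=0$ is trivial. Finally, fixing some signals leaves the others independent. ∎

Let $\mathcal F_l$ be the $\sigma$-field of the signals heard by $l$, and let $Q_l$ be the event that no neighbor of $l$ transmits. Define
$$a_l=\Pr(A_l),\qquad b_l=\sum_{m\in N(l)}a_m,\qquad \sigma_l=\Pr(Q_l\mid\mathcal F_l),\qquad y_l=\mathbb E\big[1_{A_l}\sqrt{\sigma_l}\big].$$
Thus $x_l=\mathbb E[1_{A_l}\sigma_l]$, while $y_l$ is an attempt probability that discounts attempts unlikely to succeed. Lemma 4(a) gives $\mathbb E\sigma_l\le e^{-b_l/r}$. With Jensen's inequality, we obtain
$$x_l\le y_l\le a_l,\qquad x_l\le e^{-b_l/r},\qquad y_l\le e^{-b_l/(2r)}. \tag{6}$$

Call $l$ *heavy* if $b_l>\sqrt\Lambda$, and *light* otherwise. Let $\mu_l$ be the sum of $y_m$ over the heavy neighbors $m$ of $l$, so that $\mu_l\le b_l$. The next lemma says that a link of non-negligible rate cannot use its signals to avoid its heavy neighbors. It is proved in the Appendix.

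**Lemma 5:** Suppose the overlap is at most $r$, and $\Delta$ is sufficiently large in terms of $r$. If $x_l\ge\Delta^{-2}$ and $\mu_l\ge2$, then
$$x_l\le2y_le^{-\mu_l/(8r)}.$$

**Theorem 3:** Fix $r\ge1$. On symmetric networks with degrees at most $\Delta$, every clique-controlled scheme of overlap at most $r$ has gain at most
$$(r+o(1))\frac{\log\Delta}{\log\log\Delta},$$
uniformly over networks and schemes. In particular, the supremum of the gain over triangle-free contention graphs is $(1+o(1))\log\Delta/\log\log\Delta$.

*Proof:* Fix $\epsilon\in(0,1)$ and set
$$g=(1+\epsilon)^4\frac{r\Lambda}{\log\Lambda},\qquad\kappa=\frac1{\log\Lambda}.$$
All $o(1)$ terms below depend only on $r$, $\epsilon$, and $\Delta$. Choose
$$p_l=\frac1{\Delta\Lambda}+\begin{cases}(1+\epsilon)y_l/g,& l\text{ light},\\ \kappa y_l,& l\text{ heavy}.\end{cases}$$
These probabilities tend to zero uniformly, so $1-p_m\ge e^{-(1+\epsilon)p_m}$ for large $\Delta$. Also,
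$$\sum_{m\in N(l)}p_m\le\frac1\Lambda+\frac{(1+\epsilon)b_l}g+\kappa\mu_l.$$
Hence
$$\rho_l(\mathbf p)\ge(1-o(1))\,p_l\exp\Big\{-\frac{(1+\epsilon)^2b_l}g-2\kappa\mu_l\Big\}. \tag{7}$$

We also have
$$y_le^{-2\kappa\mu_l}\ge(1-o(1))x_l\qquad\text{whenever }x_l\ge\Delta^{-2}. \tag{8}$$
If $\mu_l\le16r$, this follows from $y_l\ge x_l$ and $\kappa\to0$. Otherwise Lemma 5 gives $y_l\ge x_le^{\mu_l/(16r)}$, and $2\kappa\le1/(16r)$ for large $\Delta$.

We now check that $\rho_l(\mathbf p)\ge x_l/g$ for every link with $x_l>0$, once $\Delta$ is large.

*Case 1: $x_l<\Delta^{-1-\epsilon}$.* By (6), $\mu_l\le b_l\le r\log(1/x_l)$. So (7) gives
$$\rho_l(\mathbf p)\ge(1-o(1))\frac{x_l^{\delta}}{\Delta\Lambda},\qquad \delta=r\Big\{\frac{(1+\epsilon)^2}g+2\kappa\Big\}=o(1).$$
Since $x_l^{1-\delta}\le\Delta^{-(1+\epsilon)(1-\delta)}\le1/(\Delta\Lambda)$, we get $\rho_l(\mathbf p)\ge(1-o(1))x_l\ge x_l/g$.

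*Case 2: $x_l\ge\Delta^{-1-\epsilon}$ and $l$ is light.* Here $b_l/g=o(1)$. By (7) and (8),
$$\rho_l(\mathbf p)\ge(1-o(1))(1+\epsilon)x_l/g\ge x_l/g.$$

*Case 3: $x_l\ge\Delta^{-1-\epsilon}$ and $l$ is heavy.* By (6), $b_l\le(1+\epsilon)r\Lambda$, so $(1+\epsilon)^2b_l/g\le(\log\Lambda)/(1+\epsilon)$. By (7) and (8),
$$\rho_l(\mathbf p)\ge(1-o(1))\,\kappa\Lambda^{-1/(1+\epsilon)}x_l\ge x_l/g.$$

Thus $\Gamma(\mathbf x)\le g$, and $\epsilon$ was arbitrary. On a triangle-free graph every scheme has overlap at most one, so Theorem 2 gives the last assertion. ∎

## V. NUMERICAL EXAMPLES

### A. Deterministic Approximation vs. Clique Control

Table I lists the largest common link rate in four symmetric networks with $d$-regular contention graphs. The deterministic approximation uses unit clique capacities. The bound $1/(d+1)$ for collision-free control is Lemma 3 with equal prices, and the last column is (3).

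**TABLE I. Largest common rate per link.**

| Contention graph | $d$ | Deterministic approximation | Collision-free clique control | Random access |
|---|---|---|---|---|
| Cell of 6 links | 5 | 0.167 | $1/6$ | 0.067 |
| Ring of 6 links | 2 | 0.500 | $\le1/3$ | 0.148 |
| $4\times4$ torus | 4 | 0.500 | $\le1/5$ | 0.082 |
| $K_{10,10}$ | 10 | 0.500 | $\le1/11$ | 0.035 |

On $K_{\Delta,\Delta}$, the deterministic approximation predicts a gain of $\gamma_\Delta(\Delta+1)/2$, which a global scheduler achieves by alternating the two sides. By Theorem 3, independent clique controllers deliver a vanishing fraction of this gain, even if they tolerate collisions.

### B. An Unbounded Gain with Identical Links

The rates in Theorem 2 are very unequal. With large cliques, an unbounded gain also occurs at equal rates.

Let the links be the $k$-subsets of $\{1,\dots,n\}$, where $k\ge2$ divides $n$. Two links conflict when they intersect. Controller $i$ serves the links containing $i$ and announces one of $n/k$ colors uniformly at random. A link transmits when its $k$ controllers agree.

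A link succeeds exactly when it is an entire color class, so every link has rate
$$x=(k/n)^{k-1}(1-k/n)^{n-k}.$$
The graph is $d$-regular, with
$$d+1=\binom nk-\binom{n-k}k\sim\frac{kn^{k-1}}{(k-1)!}\qquad(n\to\infty).$$
By (3), the gain is $\gamma_d(d+1)x$, which tends to $e\,k^{k+1}e^{-k}/k!$. This limit exceeds $e$ at $k=7$ and grows like $e\sqrt{k/(2\pi)}$.

## VI. CONCLUSION AND FUTURE WORK

Independent clique controllers that prevent collisions gain no more over optimal random access in a multi-hop network than one controller gains in a single cell of the same degree. The contention prices of [1] certify this bound, and they give the same sharp comparison between the classical local lemma and Shearer's condition. Allowing collisions raises the largest gain to order $\log\Delta/\log\log\Delta$ in symmetric networks with bounded cliques.

Three questions about schemes with collisions remain open. For overlap $r\ge2$, we have located the leading constant only between $1$ and $r$. For unbounded overlap, we do not know whether the gain is polylogarithmic in $\Delta$. Finally, Theorem 3 does not cover asymmetric interference, where one of two conflicting transmissions may survive.

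## APPENDIX

*Proof of Lemma 5:* Put $T=\sqrt\Lambda$, and let $H$ be the set of heavy neighbors of $l$. For $m\in H$, let $\mathcal F_{lm}$ be generated by the signals heard by both $l$ and $m$. By independence of the signals,
$$h_m:=\mathbb E\big[1_{A_m}\sqrt{\sigma_m}\mid\mathcal F_l\big]=\mathbb E\big[1_{A_m}\sqrt{\sigma_m}\mid\mathcal F_{lm}\big].$$
We have $\mathbb Eh_m=y_m$ and $0\le h_m\le\Pr(A_m\mid\mathcal F_l)$. Steps 1 and 2 show that large values of $h_m$ carry little mass:
$$\sum_{m\in H}\mathbb E\big[h_m1_{\{h_m>\Lambda^{-2}\}}\big]\le1. \tag{9}$$

*Step 1: One heavy neighbor.* For $j\in N(m)$, define
$$R_{mj}=\{\Pr(A_j\mid\mathcal F_{lm})<a_j/2\},\qquad S_m=\sum_{j\in N(m)}a_j1_{R_{mj}},\qquad s_m=\mathbb ES_m.$$
The event $R_{mj}$ depends only on signals heard by all of $l$, $m$, and $j$. By Jensen's inequality and the conditional form of Lemma 4(a),
$$h_m^2\le\Pr(Q_m\mid\mathcal F_{lm})\le\exp\Big\{-\frac1r\sum_{j\in N(m)}\Pr(A_j\mid\mathcal F_{lm})\Big\}.$$
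If $h_m>\Lambda^{-2}$, the sum in the exponent is less than $4r\log\Lambda$, which is at most $T/4$ for large $\Delta$. That sum is also at least $(b_m-S_m)/2$. Since $b_m>T$, it follows that $S_m\ge T/2$.

Take $\Delta$ large enough that $T\ge\max(2e^2,2r)$. If $s_m\le1$, Lemma 4(c), applied to the neighbors of $m$, gives
$$\Pr(h_m>\Lambda^{-2})\le(2es_m/T)^{T/(2r)}\le s_me^{-T/(2r)}.$$
If $s_m>1$, then (6) gives $\mathbb Eh_m=y_m\le s_me^{-T/(2r)}$. In both cases,
$$\mathbb E\big[h_m1_{\{h_m>\Lambda^{-2}\}}\big]\le s_me^{-T/(2r)}. \tag{10}$$

*Step 2: Summing over heavy neighbors.* If $j\notin N[l]$, then $A_j$ is independent of $\mathcal F_l$, so $\Pr(R_{mj})=0$. The same holds if $a_j=0$. For every other $j$, the definition of $R_{mj}$ gives
$$\Pr(R_{mj}\mid A_j)\le\Pr(R_{mj})/2.$$
Apply Lemma 4(b) with $E=A_j$ to the indicators of $R_{mj}$, $m\in H\cap N(j)$. This yields
$$\sum_{m\in H\cap N(j)}\Pr(R_{mj})\le8r\log(1/a_j).$$
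Now $a\log(1/a)\le a\Lambda+1/\Delta$ for $a\in[0,1]$. Also $b_l\le2r\Lambda$, by (6) and $x_l\ge\Delta^{-2}$. Therefore
$$\sum_{m\in H}s_m\le8r\sum_{j\in N[l]}a_j\log\frac1{a_j}\le8r\big\{(2r\Lambda+1)\Lambda+2\big\}.$$
This is at most $e^{T/(2r)}$ for large $\Delta$, so (10) implies (9).

*Step 3: Concentration.* For $m\in H$, let $f_m=\Lambda^2h_m1_{\{h_m\le\Lambda^{-2}\}}\in[0,1]$, and put $S=\sum_{m\in H}f_m$. By (9) and $\mu_l\ge2$,
$$\mathbb ES\ge\Lambda^2(\mu_l-1)\ge\Lambda^2\mu_l/2\ge\Lambda^2.$$
By Lemma 4(b), the event $E=\{S\le\mathbb ES/2\}$ satisfies, for large $\Delta$,
$$\Pr(E)\le e^{-\Lambda^2/(8r)}\le\Delta^{-2}/2\le x_l/2.$$
Outside $E$,
$$\sum_{m\in N(l)}\Pr(A_m\mid\mathcal F_l)\ge\sum_{m\in H}h_m\ge\mu_l/4.$$
There the conditional form of Lemma 4(a) gives $\sigma_l\le e^{-\mu_l/(4r)}$, and hence $\sigma_l\le\sqrt{\sigma_l}\,e^{-\mu_l/(8r)}$. Consequently,
$$x_l=\mathbb E[1_{A_l}\sigma_l]\le y_le^{-\mu_l/(8r)}+x_l/2,$$
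which proves the lemma. ∎
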